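# Queueing With a Hidden Activity State: Approximating the Capacity Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time queue with Bernoulli arrivals and one non-preemptive server. The task completion probability depends on an activity state that may rise by one during work and fall by one during rest. Lin, Martins and La showed that, if the scheduler observes this state, then the capacity (the supremum of the stabilizable arrival rates) and the infimum utilization rate are easy to compute. Here the scheduler observes the queue and the task completions, but not the activity state. The server's parameters are rationals written in binary, and its service rate function need not be monotone. We prove two results. (i) It is EXPTIME-hard to decide whether the capacity is at least $1-\delta$ or at most $\delta$, even when $\delta$ is exponentially small in a power of the input length. It is also EXPTIME-hard to approximate the infimum utilization rate within a factor of comparable size. (ii) The capacity can be approximated in exponential time. Hence approximating the capacity is EXPTIME-complete, and polynomial-time algorithms are ruled out without any complexity assumption. The lower bound comes from a server whose scheduler, to sustain any appreciable throughput, must conduct an interactive proof through the timing of its rests.

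## I. Introduction

In the framework of [1], [2], a scheduler decides when a server takes its next task and when it rests. The server's performance depends on an *activity state*, which may represent the fatigue of an operator or the depletion of a battery. The theory in those articles is remarkably simple. A threshold on the activity state maximizes throughput, and the infimum utilization rate is the value of a small linear program (LP).

These results require the scheduler to read the activity state. For a human operator, one can usually record only how long the tasks take. Indeed, the general model proposed for such systems in [3] is partially observed. Since the hidden variable is one-dimensional and each action moves it in a single direction, one might hope that a tractable theory survives. We show that, for arbitrary service rate functions, it does not.

### A. Problem Statements and Comparison to [1], [2]

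We consider the hidden-state counterparts of the two problems solved in [1].

**Problem 1.** Determine the complexity of approximating the capacity, and whether the infimum utilization rate can be approximated efficiently.

**Problem 2.** Determine whether a large fraction of the capacity can always be obtained by a controller of polynomial size.

We keep the server model of [1] unchanged. Only the scheduler's information differs, and we allow it unlimited memory.

### B. Overview of Main Results and Technical Approach

Theorem 1 reduces every problem in EXPTIME to distinguishing capacity near one from capacity near zero. Theorem 2 gives a matching algorithm. Corollaries 1 and 2 address the two problems, the second under the assumption PSPACE $\neq$ EXPTIME. Our hard instances have non-monotone service rate functions and exponentially small probabilities.

The obstacle to a reduction is that the activity state moves along a line. It cannot branch to a randomly chosen test, and its two actions do not form a useful alphabet.

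We therefore keep it almost always at one efficient state, between two very slow states. The lower slow state penalizes rests that are too close together, so the position of a rest can encode a symbol. The upper one is reached through a series of tests, and each test that the scheduler satisfies makes the passage less likely. The intervals between slow tasks supply random challenges.

### C. Related Literature

Savla and Frazzoli [4] studied a related queue with a deterministic, known server state. Bhambay, Vasantam and Walton [5] characterized the capacity of multiclass systems with an observed, controlled server state.

Classical intractability results in queueing concern networks. Papadimitriou and Tsitsiklis [6] proved EXPTIME-completeness for the control of closed multiclass networks. Gamarnik and Katz [7] proved undecidability of stability for a class of priority networks. Our system has one queue, one server and one task type.

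For general partially observed Markov decision processes, finite-horizon optimization is PSPACE-complete [8], and the long-run value cannot be approximated by any algorithm [9]. Recent work identifies classes that admit algorithms, through a Doeblin condition [10] or occasional revelation of the state [11]. The latter includes EXPTIME-completeness for almost-sure objectives. The lower bounds in this literature use freely designed transition graphs. Our transition matrices are bidiagonal, and so have the total positivity that underlies much of the structural theory [12].

The link between partial observation and interactive proofs appears in [9], [13]. Our verifier specializes that of Goldwasser, Kalai and Rothblum [14], which builds on the sum-check protocol [15]. Our upper bound uses an argument of Pliss [16] and a belief grid as in [17]. The main new ingredient is the embedding into a birth–death server.

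### D. Paper Structure

§II gives the framework and §III the main results. §IV introduces an intermediate game, and §V realizes it by a server. §VI concludes. The appendices contain the verifier and the proof of Theorem 2.

## II. Technical Framework and Key Definitions

### A. Stochastic Discrete-Time Framework

The server has an activity state in $\{1,\dots,n\}$ and is either available or busy. In each time slot it works or rests, and a busy server must work. Suppose the activity state is $s$.

- In a work slot, the task is completed with probability $\mu(s)$, which makes the server available. Otherwise the server is busy in the next slot. Independently, the state moves to $s+1$ with probability $\rho_{s,s+1}$.
- In a rest slot, the state moves to $s-1$ with probability $\rho_{s,s-1}$.

Otherwise the state is unchanged. Apart from $\rho_{1,0}=\rho_{n,n+1}=0$, all parameters are rationals in $(0,1)$, written in binary. Tasks arrive in an independent Bernoulli process of rate $\lambda$. The server rests when the queue length $Q_t$ is zero.

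**Definition 1.** A *scheduler* is a possibly randomized rule that chooses actions from the history of arrivals, queue lengths, availability and actions. It *stabilizes* $\lambda$ if $\sup_t\mathbb E Q_t<\infty$. Its *utilization rate* is the upper limit of the expected fraction of work slots.

**Definition 2.** The *capacity* $\nu^{\rm h}$ is the supremum of the stabilizable rates. We write $\mathscr U^{\rm h}(\lambda)$ for the infimum utilization rate among schedulers that stabilize $\lambda$.

We write $\overline\nu^*$ for the capacity when the activity state is observed. By [2], it is the largest long-run service rate of a threshold rule that never runs out of tasks.

### B. The Saturated Server

The *saturated server* has an unlimited supply of tasks. Each work slot has an *output*, which is $1$ for a completion and $0$ otherwise. A *policy* chooses actions deterministically from the initial availability and the past actions and outputs.

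Let $C_t$ and $H_t$ count the completions and the work slots among the first $t$ slots. For $w\in[0,1]$, define
$$V_t(w):=\max\ \mathbb E[C_t-wH_t],$$
where the maximum is over initial states and policies.

**Lemma 1.**

(a) If a scheduler stabilizes $\lambda$ with utilization rate $U$, then $\lambda-wU\le V_t(w)/t$ for every $t\ge1$.

(b) Suppose that, for some $t$, one policy has $\mathbb EC_t\ge\nu t$ from every initial state. Then every $\lambda<\nu$ is stabilizable, and $\mathscr U^{\rm h}(\lambda)\le\lambda/\nu$.

*Proof.* Divide time into periods of $t$ slots.

(a) Given the past, the arrival sequence and its private randomness, the scheduler acts as a policy within each period. Sum the bound $V_t(w)$ over periods. Stability forces the completion rate to equal $\lambda$.

(b) Run the policy in the periods that begin with at least $t$ tasks, and assign no task in the others. Sampled at period boundaries, the queue has bounded increments, and its drift is at most $-(\nu-\lambda)t$ at levels $t$ and above. Such a process has uniformly bounded mean [18].

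The policy runs in a long-run fraction at most $\lambda/\nu$ of the periods. Each run leaves at most $1/\min_s\mu(s)$ expected slots of unfinished work. By repeating the policy we may replace $t$ by any multiple, which makes this last contribution negligible. ∎

## III. Main Results

**Theorem 1.** For every language $\mathcal L$ in EXPTIME, a polynomial-time algorithm maps each word $z$ to a server, a number $\delta\le2^{-|z|}$ and a stabilizable rate $\lambda_0\le\delta$ with the following properties.

(i) If $z\in\mathcal L$, then $\nu^{\rm h}\ge1-\delta$, and $\mathscr U^{\rm h}(\lambda)\le\lambda/(1-\delta)$ for all $\lambda<1-\delta$.

(ii) If $z\notin\mathcal L$, then $\nu^{\rm h}\le\delta$, and $\mathscr U^{\rm h}(\lambda)\ge\lambda/\delta$ for all stabilizable $\lambda\ge\lambda_0$.

(iii) In both cases, $\overline\nu^*\ge1-\delta$.

The proof relies on the next proposition, which is established in §V. A *degenerate* server is one in which some parameters may equal $0$ or $1$.

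**Proposition 1.** From $z$ one can compute in polynomial time a number $\delta\le\min\{2^{-|z|},1/4\}$, an integer $K$ and a degenerate server with $0<\mu(n)\le\delta$, such that the following hold for all $t$ and all initial states.

(a) If $z\in\mathcal L$, one fixed policy has $\mathbb EC_t\ge(1-\delta/2)t-K$.

(b) If $z\notin\mathcal L$, every policy has $\mathbb EC_t\le(\delta/2)\mathbb EH_t+K$.

(c) A threshold rule that observes the state satisfies the inequality in (a), for every $z$.

*Proof of Theorem 1.* Put $\lambda_0:=\mu(n)/2$, $t:=\lceil4K/\lambda_0\rceil$ and $\tau:=\lambda_0/(16t)$. Replace the degenerate parameter values $0$ and $1$ by $\tau$ and $1-\tau$.

Under any rule, the two servers can be coupled to agree for $t$ slots, except with probability $2\tau t$. Thus $\mathbb E[C_t-wH_t]$ changes by at most $\lambda_0t/8$. Working continuously gives the long-run rate $\mu(n)$, so $\lambda_0$ is stabilizable by Lemma 1(b).

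The rules in (a) and (c) now have $\mathbb EC_t\ge(1-\delta)t$ from every initial state. This proves (iii) and, by Lemma 1(b), also (i).

If $z\notin\mathcal L$, then
$$V_t(\delta/2)\le\lambda_0t/2,\qquad V_t(0)\le\delta t.\tag{1}$$
Lemma 1(a) gives $\nu^{\rm h}\le\delta$. It also gives $\lambda-\delta U/2\le\lambda/2$ for $\lambda\ge\lambda_0$, which proves (ii). ∎

**Theorem 2.** For a server of input length $\ell$, the capacity $\nu^{\rm h}$ can be computed within additive error $\epsilon$ in time $2^{\mathrm{poly}(\ell,\log(1/\epsilon))}$.

The proof is in Appendix B.

**Corollary 1 (Solution of Problem 1).** Fix $\epsilon\in(0,1/2)$. Distinguishing $\nu^{\rm h}\ge1-\epsilon$ from $\nu^{\rm h}\le\epsilon$ is EXPTIME-complete.

Moreover, there is $c>0$ such that no deterministic algorithm running in time $2^{\ell^c}$ on inputs of length $\ell$ approximates $\nu^{\rm h}$ within a factor $2^{\ell^c}$. The same holds for $\mathscr U^{\rm h}(\lambda)$, even if $\lambda$ is promised to be stabilizable.

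*Proof.* The first claim follows from the two theorems. For the others, the time hierarchy theorem gives a language in EXPTIME that is not decidable in time $O(2^{|z|})$. Apply Theorem 1 to it, and choose $c$ so that $\ell^c=o(|z|)$. In cases (i) and (ii), the values of $\nu^{\rm h}$, and those of $\mathscr U^{\rm h}(\lambda_0)$, differ by a factor of at least $2^{|z|-1}$. ∎

A *controller of size $P$* is a policy implemented by a Boolean circuit with $P$ gates and $P$ memory bits, which is evaluated once per slot.

**Corollary 2 (Solution of Problem 2).** Unless PSPACE $=$ EXPTIME, there is no polynomial $P$ such that every server with $\nu^{\rm h}\ge3/4$ has a controller of size $P(\ell)$ with $\limsup_t\mathbb EC_t/t\ge1/2$.

*Proof.* Suppose $P$ exists, and take the server and the horizon $t$ from the proof of Theorem 1. If $z\in\mathcal L$, some controller has $\mathbb EC_t\ge t/2$ from some server state and memory content. Otherwise, (1) gives $\mathbb EC_t\le t/4$ for all such choices.

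Each closed loop is a Markov chain whose states have polynomial length. Recursive matrix squaring, with polynomially many bits of precision, approximates $\mathbb EC_t$ in polynomial space. Enumerating all choices therefore decides $\mathcal L$ in PSPACE. ∎

## IV. A Game of Frames

Fix $\mathcal L$ and $z$. We use a parameter $r\ge|z|$ that is polynomial in $|z|$ and exceeds a sufficiently large constant depending on $\mathcal L$.

### A. The Verifier

We need the following form of the protocol in [14]. Appendix A gives the proof.

**Lemma 2.** One can choose $r$, integers $T,D$ with $TD\le2^r$, and a protocol of $T$ exchanges as follows. In each exchange a prover sends a message, and then a *challenge* in $\mathrm{GF}(2^{8r})$ is revealed. A deterministic verifier stores $\mathrm{poly}(r)$ bits and uses $\mathrm{poly}(r)$ time per exchange.

(a) If $z\in\mathcal L$, some prover avoids rejection for every sequence of challenges.

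(b) If $z\notin\mathcal L$, each challenge has at most $D$ *lucky* values, determined by the preceding transcript. The verifier rejects unless some challenge is lucky.

We run this protocol repeatedly on a machine. Its state $u$ holds a counter modulo $2^{8r}$, the exchange number, and the verifier's memory, including the pending message. Each step reads a flag $\mathsf f$ and increments the counter.

If $\mathsf f=0$, nothing else changes. If $\mathsf f=1$, the old counter value serves as the challenge. The verifier then advances to the next exchange, or restarts if the exchange number was at least $T$, and receives an arbitrary new message. A step is *legal* if the verifier does not reject.

By the Cook–Levin construction, legality of a step from $u$ to $u'$ is expressed by a 3-CNF formula $\Gamma(u,\mathsf f',u')$ of size $\mathrm{poly}(r)$. Its auxiliary bits are stored in $u'$ and ignored at the next step. We may assume that the variables within each clause are distinct.

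### B. Frames and Rules

Let $v_1,\dots,v_m$ list the bits of $u$, the flag $\mathsf f$ and two further flags $\mathsf g,\mathsf b$. A *frame* gives each variable at most one value in $\{0,1,2\}$. The *literal* $[v=j]$ is true if $v$ has the value $j$.

In round $i$, a player shows frame $i$, and then a number $x_i\ge0$ is revealed. The *rules* for round $i$ concern $x=x_i$, frame $i$ (unprimed) and frame $i+1$ (primed). The first rules are the following *clauses*.

- **(C1)** For each clause $G$ of $\Gamma$, require $G\vee[\mathsf b'=1]\vee[\mathsf g'=1]$. Omit the last literal if $G$ contains $[\mathsf f'=1]$.
- **(C2)** Require $[\mathsf b'=0]\vee[\mathsf g=1]\vee[\mathsf g'=1]$.

With $a_1:=2^{-6r}$ and $a_2:=2^{-27r}$, the remaining rules are the *timing rules*
$$
\begin{aligned}
x\le a_1&\Rightarrow[\mathsf f'=1], &\quad x>a_1&\Rightarrow[\mathsf f'=0],\\
x\le a_2&\Rightarrow[\mathsf g'=1], &\quad x>a_2&\Rightarrow[\mathsf g'=0],\\
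x\le a_2&\Rightarrow[v'=2] &&\text{for each }v\notin\{\mathsf f,\mathsf g\}.
\end{aligned}
$$
Thus $x\le a_2$ prescribes an entire frame, which we call the *reset frame*. Let $M=\mathrm{poly}(r)$ be the total number of rules.

A timing rule is broken *flagrantly* if its conclusion fails while its premise holds with a margin. For the premise $x\le a$, the margin is $x\le a/4$. For the premise $x>a$, it is $xe^{-x}\ge a^{1/3}$.

**Lemma 3.**

(a) If $z\in\mathcal L$, some player obeys every rule for every sequence $(x_i)$.

(b) Let $z\notin\mathcal L$. Let the $x_i$ be i.i.d., with distribution function uniformly within $2^{-30r}$ of $1-e^{-x}$. With probability $1-O(2^{-r})$, any player breaks a clause, or flagrantly breaks a timing rule, within $2^{8r}$ rounds.

(c) Suppose that $x_ie^{-x_i}\ge a_2^{1/3}$ and $x_{i+1},x_{i+2}\le a_2/4$, and that no timing rule is flagrantly broken in these three rounds. Then every clause has exactly one true literal in round $i+1$ or in round $i+2$.

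*Proof.* (a) Begin with the reset frame, and use it whenever it is prescribed. Otherwise set $\mathsf f$ and $\mathsf g$ as the timing rules demand. Just after a reset frame, set $\mathsf b=1$ and start the machine afresh. In all other frames, set $\mathsf b=0$ and make the step dictated by the prover of Lemma 2(a).

(b) For $a\in\{a_1,a_2\}$ we have
$$\mathbb P(x\le a/4)\ge a/8,\qquad \mathbb P(xe^{-x}<a^{1/3})\le4a^{1/3}.$$
For the second bound, note that the event implies $x<ea^{1/3}$ or $e^{-x}<a^{1/3}$. A union bound and Chebyshev's inequality show that, except with probability $O(2^{-r})$, all rounds have $xe^{-x}\ge a_2^{1/3}$ and at least $2T+2$ rounds have $x\le a_1/4$.

Suppose this holds and the player commits neither kind of violation. Then $\mathsf g=0$ from frame 2 onward, and $\mathsf b=0$ from frame 3 onward. Replace missing values and the value $2$ by $0$. By (C1), the frames from frame 2 onward describe legal steps with at least $2T$ challenges.

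These steps include a restart and the complete run that follows it. That run must contain a lucky challenge. The counter does not repeat within these rounds, so it is lucky in at most $TD$ rounds of the run. Each such round is identifiable before its $x$ is revealed, and it can yield a challenge only if $xe^{-x}<a_1^{1/3}$. The total probability is at most $4TD\,2^{-2r}\le4\cdot2^{-r}$.

(c) Frame $i+1$ has $\mathsf g=0$, and frames $i+2$ and $i+3$ are reset frames. Use round $i+1$ for (C2) and round $i+2$ for (C1). ∎

**Remark 1.** The server below tests the rules in series and rewards each true literal. Without part (c), a scheduler could make up for a broken clause by always satisfying other clauses twice.

## V. Realizing the Game by a Server

### A. Construction

Put
$$L:=6m+6,\qquad\eta:=2^{-200Mr},\qquad\theta:=\eta^{10M}=:2^{-h},\qquad\delta:=2^{-r}.$$
For each rule, let $c$ be its number of literals, so $c\le5$ for a clause and $c=1$ for a timing rule. Assign to the rule the following further parameters.

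| Rule | $\omega$ | $k$ | $\gamma$ |
|---|---|---|---|
| clause | $\eta$ | $1$ | $1$ |
| premise $x\le a$ | $\theta$ | $1$ | $h/a$ |
| premise $x>a$ | $\theta$ | least integer with $(4a)^k\le\theta$ | $k$ |

Set $n:=4+\sum_{\rm rules}(2L+2k+4)$, which is polynomial in $r$. Define, in this order,
$$
\begin{gathered}
p_0:=\prod_{\rm rules}\omega^{c+1},\qquad F:=\frac n{\theta p_0},\qquad\zeta:=\frac{\eta^3}F,\\
N:=\frac{2^{61r}}\zeta,\qquad\Omega:=n\Big(\frac N{\theta^n}\Big)^n,\qquad\alpha:=\frac{\zeta^2}\Omega .
\end{gathered}
$$
All these numbers have polynomial bit length. Four states are special.

| State $s$ | $\mu(s)$ | $\rho_{s,s+1}$ | $\rho_{s,s-1}$ |
|---|---|---|---|
| $1$ (*floor*) | $0$ | $\alpha\zeta\eta^{5/2}$ | $0$ |
| $2$ (*guard*) | $\eta$ | $1/2$ | $1/2$ |
| $3$ (*home*) | $1-\zeta$ | $\alpha$ | $\alpha$ |
| $n$ (*ceiling*) | $\alpha p_0/\sqrt\eta$ | $0$ | $\theta$ |

Between home and the ceiling we place one *room* per rule, in any order. A *delay unit of rate $q$* is a pair of consecutive states with upward probabilities $1$ and $q$. From bottom to top, a room consists of:

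1. a *lobby*, which is a delay unit of rate $1/N$ with $\mu=1-\zeta$;
2. a *marker*, which is one state with $\mu=0$ and upward probability $1$;
3. a *belt* of $L$ states, numbered $0,\dots,L-1$, with $\mu=1$ and upward probability $1$;
4. a *timer* of $k$ delay units of rate $\gamma\zeta$, with $\mu=1$;
5. a second marker and a second belt.

The downward probabilities in a room are $\theta$.

Finally, each literal $[v_i=j]$ of the rule modifies one belt: the first if the literal is unprimed, and the second if it is primed. State $6i+j$ of that belt becomes a *check*, with downward probability $1-\omega$. The state just below it becomes a *toll*, with $\mu=\omega$.

### B. Rounds and Excursions

We call an output $0$ a *mark*. Each mark starts a *round*. The *length* of the round is the number of completions before the next mark, and its number $x$ is $\zeta$ times its length. *Position $j$* is the instant after the round's $j$th completion. A policy *writes* $[v_i=j]$ in the round's frame by resting at position $6i+j$.

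An *excursion* is a maximal time interval spent away from home. The ceiling can be entered only upon a completion. Thus a task that is worked on there also starts there, and we call it a *ceiling task*.

We write $X\lesssim Y$ for $\mathbb EX\le\mathbb EY+2^{\mathrm{poly}(r)}$, uniformly in $t$ and the initial state. The additive terms below arise at the two ends of the time horizon. They are polynomial in $\Omega$, $F$, $1/\mu(n)$ and $1/\rho_{1,2}$, and they determine $K$.

**Lemma 4.** Start above home, under any policy. The expected number of work slots before the state reaches home or a ceiling task begins is at most $\Omega$.

*Proof.* The number of rests before the next work slot is determined by the past. If it is at least $n$, the state reaches home with probability at least $\theta^n$. Otherwise, with probability at least $\theta^n/N$, the state stays put during the rests and then either moves up or begins a ceiling task. Hence, within any $n$ work slots, one of the two events occurs with conditional probability at least $(\theta^n/N)^n$. ∎

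### C. Proof of Proposition 1(a) and 1(c)

Let $z\in\mathcal L$. Our policy computes the frames of Lemma 3(a) from the round lengths, and writes them with single rests, which we call *frame rests*.

A mark that ends a round of length below $2L$ raises an *alarm*, unless one is pending. While an alarm is pending, frame rests are suspended. At the third completion after the alarm, the policy takes $F$ consecutive rests. This *flush* clears the alarm. At all other times the policy works.

By Markov's inequality, a flush that starts above home fails to reach home with probability at most $n/(\theta F)=p_0$.

**Step 1: An upward excursion from home contains a ceiling task with probability at most $2^{Mr}p_0$.**

Consider the event that a ceiling task begins before any flush in the excursion. Every mark emitted in a room is followed by at least four completions before the ceiling is reached. On this event, therefore, no such mark raises an alarm or occurs while one is pending. A mark at a toll would end a round of length below $2L$, so every toll must output $1$.

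Condition on the past when a room's first marker emits its mark. Consider the modified dynamics in which tolls always output $1$. The true probability of a passage through the room is its modified probability multiplied by $\omega$ for each work slot at a toll. There are at least $c$ such slots. Under the modified dynamics, consider three exceptional events.

- A frame rest moves the state down from a belt state that is not a check. This has probability at most $L\theta$.
- A frame rest at a check leaves the state unchanged. This has probability at most $L\omega$.
- The rule is a timing rule, and $\zeta(L+\text{time spent in the timer})$ fails its premise. This has probability at most $2\theta$.

To verify the last bound, use the geometric tail for the premise $x\le a$, which gives $2e^{-h}$. For the premise $x>a$, failure requires $k$ successes of probability $k\zeta$ in $a/\zeta$ trials. This has probability at most $(ka)^k/k!\le(4a)^k\le\theta$.

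Outside these events, the policy writes some literal of the rule. Until the first such rest, the belt state number equals the position. That rest thus occurs at a check and moves the state back onto a toll, which costs a further factor $\omega$.

The room is therefore passed with conditional probability at most $(2L+3)\omega^{c+1}$. Multiplying over rooms, and adding $p_0$ for failure of the first flush, proves Step 1.

**Step 2: Accounting.**

The number of excursions in $t$ slots is $\lesssim\alpha t$. A ceiling task begins with two marks with probability $(1-\mu(n))^2$. So, with probability at least $1/2$, a successful flush follows within three tasks. An upward excursion from home thus contains on average at most $6\cdot2^{Mr}p_0\le1$ ceiling tasks. It follows that
$$\text{work at the ceiling}\lesssim6\cdot2^{Mr}\sqrt\eta\,t.\tag{2}$$

By Lemma 4, such an excursion has on average at most $2\Omega$ work slots in rooms. A downward excursion has on average at most two work slots at the guard. The work in rooms and at the guard is therefore $\lesssim3\Omega\alpha t=3\zeta^2t$. The same bound holds for the number of tasks that have a slot away from home.

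The number of tasks containing a mark is then $\lesssim2\zeta t$. Each alarm is caused by two successive marks. The number of alarms with both marks emitted at home is $\lesssim2L\zeta^2t$, and each task with a slot away from home accounts for at most two other alarms. Hence
$$\text{frame rests}\lesssim2L\zeta t,\qquad\text{flushes}\lesssim3L\zeta^2t.\tag{3}$$

From the guard, the probability of completing a task without leaving the guard is at most $\sum_{j\ge1}2^{-j}\eta=\eta$. Each frame rest is followed by at least three completions before the next rest. A frame rest therefore starts an excursion to the floor with probability at most $\alpha\eta^3$. For a rest in a flush, the bound is $\alpha$.

After leaving the floor, the state returns there before reaching home with probability at most $\eta$. Since $\zeta F=\eta^3$, the number of entries to the floor is $\lesssim10L\alpha\zeta\eta^3t$. Consequently,
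$$\text{work at the floor}\lesssim10L\sqrt\eta\,t.\tag{4}$$

These bounds show that the number of slots other than work slots at home is $\lesssim\delta t/4$. Since $\mu(3)=1-\zeta$, part (a) follows.

For (c), assign tasks exactly when the state is at most $3$. Once home is reached, the state never goes below it. On each excursion the task ends at or before the first belt, and the mean time to return is $O(n/\theta)$. Since $\alpha n/\theta\le\zeta^2$, part (c) follows. ∎

### D. Proof of Proposition 1(b)

Let $z\notin\mathcal L$, and fix any policy. We group the work slots at home into *blocks*. A block starts at the first such slot that is not yet in a block. It ends after $N$ work slots, or when the state leaves home.

A block has *penalty* $1/\rho_{1,2}$ if it ends with an excursion that reaches the floor. It has penalty $1/\mu(n)$ if it ends with an excursion containing a ceiling task. Otherwise its penalty is zero. We will show that
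$$\mathbb E[\text{penalty}\mid\text{history before the block}]\ge2^{2r}N.\tag{5}$$

**Step 1: Change of measure.**

Fix that history. Feed the policy i.i.d. outputs that equal $1$ with probability $1-\zeta$, and denote this law by $\mathbb P_0$. The outputs determine the actions.

Given the outputs, define the *weight* of a finite state path as the product of its transition probabilities and one likelihood ratio per work slot. The ratio is the probability of the output at the current state, divided by its probability at home. The true probability of earning either penalty is the $\mathbb P_0$-expectation of the total weight of the paths that earn it, each stopped when it does so.

Call the outputs *crowded* if, between the first and the $N$th work slots, two rests are separated by at most two completions.

**Step 2: The case $\mathbb P_0(\text{crowded})\ge1/2$.**

Take the first such pair of rests. Consider the path that stays home until the first rest, then stays at the guard, and falls to the floor at the second rest.

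Staying home has weight at least $(1-\alpha)^{2N}\ge1/2$. At the guard, each completion contributes at least $\eta/2$, and each mark contributes $(1-\eta)/(2\zeta)\ge1$. The path has weight at least $\alpha\eta^2/16$. The expected penalty is thus at least $1/(32\zeta\sqrt\eta)$, which proves (5).

In Steps 3 and 4 we assume that $\mathbb P_0(\text{crowded})<1/2$. For uncrowded outputs, all rests are single, and each variable receives at most one value per round.

**Step 3: The weight of one room.**

For uncrowded outputs, consider the paths that enter a delay unit of rate $q$ from below, remain in it, and leave upward at its $j$th work slot, where $j\ge2$. Their transition probabilities sum to at least
$$(1-\theta)^2q(1-q)^{j-2}.\tag{6}$$
Indeed, the first work slot brings the state to the upper member of the pair. A later fall to the lower member is undone by the next work slot. We need to exclude a fall only before the first and the last work slots.

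Take two consecutive rounds within the first $N$ outputs, both of length at least $\zeta^{-1/2}$. Let $x$ be the number of the first. Suppose exactly $d$ literals of a room's rule are written in these rounds.

Consider the paths that enter the room's lobby at a given time, at least two work slots before the first round, and that emit the two marks from its markers. Their weight has the following factors.

- By (6), the lobby and the first marker contribute at least $(1-\theta)^3/(4N\zeta)$.
- Let the state stay put at every rest on the belts. Then the belts contribute at least $(1-\theta)^{2L}\omega^{c+d}$.
- The timer must last $l=x/\zeta-L$ work slots. There are $\binom{l-k-1}{k-1}$ ways to divide them among its units. Together with the second marker, it contributes at least
$$(1-\theta)^{2k+1}\binom{l-k-1}{k-1}(\gamma\zeta)^k\Big(\frac{1-\gamma\zeta}{1-\zeta}\Big)^l\frac1\zeta .$$

The quantities $n\theta$, $k(L+2k)\sqrt\zeta$ and $(\gamma\zeta)^2N$ are all $o(1)$ as $r\to\infty$. The total weight is therefore at least
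$$2^{-61r-3}\,\omega^{c+1}\sigma,\quad\text{where}\quad\sigma:=\omega^{d-1}\Lambda(x),\quad\Lambda(x):=\frac{\gamma^kx^{k-1}e^{-(\gamma-1)x}}{(k-1)!}.\tag{7}$$
We call $\sigma$ the *score* of the room in the first of the two rounds.

For a clause, $\Lambda=1$. For the premise $x\le a$, we have $\Lambda(x)\ge e^{-hx/a}$. For the premise $x>a$, the inequality $k^k/(k-1)!\ge e^{k-1}$ gives $\Lambda(x)\ge(xe^{1-x})^{k-1}$. In the last case we also have $k\le h$ and $a^{(k-1)/3}\ge(4a)^{(k-1)/2}\ge\sqrt\theta$. We obtain the following bounds.

| Situation | Score |
|---|---|
| clause, any round | $\ge\eta^4$ |
| clause with exactly one true literal | $1$ |
| broken clause | $1/\eta$ |
| premise $x\le a$, round with $x\le a_2/h$ | $\ge1/3$ |
| premise $x>a$, round with $1-1/h\le x\le1$ | $\ge1/3$ |
| flagrantly broken timing rule | $\ge\theta^{-1/2}=\eta^{-5M}$ |

**Step 4: Passing all rooms.**

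Starting at the first mark after output $2/\zeta$, form $4M+1$ consecutive *segments* of $2^{60r}$ rounds each. A *calibration* is a triple of consecutive rounds with $x_i\in[1-1/h,1]$ and $x_{i+1},x_{i+2}\le a_2/h$.

Under $\mathbb P_0$ the $x_i$ are i.i.d., with distribution function within $O(\zeta)$ of $1-e^{-x}$. Each of the following events has probability $1-o(1)$.

- The segments and one further round fit within the first $N$ outputs, and all these rounds have length at least $\zeta^{-1/2}$. This follows from Markov's inequality and a union bound.
- Every segment contains a calibration that avoids its first and last rounds. Indeed, a given triple is a calibration with probability at least $a_2^2/(16h^3)\ge2^{-55r}$.
- In the middle segment, a clause is broken or a timing rule is flagrantly broken.

For the last event, apply Lemma 3(b). Take as the frame of a round the one that the policy would write if the round were long enough, or the empty frame if crowding would occur by then. This frame depends only on earlier outputs, as the lemma requires.

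With probability at least $1/4$, all three events hold and the outputs are uncrowded. We now choose one round per room, in the order of the rooms and at least two rounds apart.

Suppose first that a timing rule is flagrantly broken in one of the central $2M+1$ segments. Use that round for its room. For the other rooms, use calibrations in distinct outer segments. The product of the scores is at least $3^{-M}\eta^{4M}\eta^{-5M}\ge3^{-M}/\eta$.

Otherwise a clause is broken in the middle segment. Use that round for its room. For the other rooms, use calibrations in distinct central segments on either side. By Lemma 3(c), each other clause can be given the score $1$. Again the product is at least $3^{-M}/\eta$.

The path may leave home at any of the first $1/\zeta$ work slots. After the last room, it stays at the ceiling through at most one rest and then begins a task. By (7), these paths have total weight at least $(\alpha/\zeta)\,2^{-62Mr}p_0/\eta$. Thus
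$$\mathbb E[\text{penalty}\mid\text{history}]\ge\frac14\cdot\frac{\alpha\,2^{-62Mr}p_0}{\zeta\,\eta\,\mu(n)}=\frac{2^{38Mr}}{4\zeta}\ge2^{2r}N.$$
This completes the proof of (5).

**Step 5: Accounting.**

Let $J$ blocks begin before time $t$. Except for the last, each penalized block accounts for a distinct exit from the floor, or a distinct completion at the ceiling, before time $t$. These occur with probabilities $\rho_{1,2}$ and $\mu(n)$ per work slot at the respective states. Hence (5) gives $2^{2r}NJ\lesssim H_t$.

There are at most $NJ$ completions at home and none at the floor. Those at the guard and the ceiling are $\lesssim(\eta+\mu(n))H_t$.

For the rooms, apply Lemma 4 at the start of each upward excursion and at the end of each ceiling task. The completions there are $\lesssim\Omega(\alpha+\mu(n))H_t\le2\zeta^2H_t$. Adding these bounds gives $C_t\lesssim(\delta/2)H_t$. ∎

## VI. Conclusions

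The tractability established in [1], [2] depends on observing the activity state. Without that observation, approximating the capacity of the same single-server system is EXPTIME-complete, and approximating its infimum utilization rate is EXPTIME-hard. Our construction uses non-monotone service rates and very rare transitions. We leave open the complexity for monotone $\mu$, and whether the capacity can be compared exactly with a given rational.

## Appendix

### A. Proof of Lemma 2

Choose $d=\mathrm{poly}(|z|)$ and a one-tape machine that decides $\mathcal L$ within $2^d$ steps on a cyclic tape of $2^d$ cells. It leaves its verdict in cell $0$, after which its configuration stays fixed. Identify configuration symbols with elements of $\mathbb F=\mathrm{GF}(2^{8r})$, the blank being $0$. This field can be constructed in deterministic polynomial time [19].

Each symbol of configuration $i+1$ is a constant-degree polynomial $\varphi$ of three adjacent symbols of configuration $i$. Let $E_i:\mathbb F^d\to\mathbb F$ be the multilinear extension of configuration $i$. Then
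$$E_{i+1}(v)=\sum_{b_1,b_2,b_3\in\{0,1\}^d}\mathrm{eq}(v,b_2)\,\mathrm{succ}(b_1,b_2)\,\mathrm{succ}(b_2,b_3)\,\varphi\big(E_i(b_1),E_i(b_2),E_i(b_3)\big).$$
Here $\mathrm{eq}$ and $\mathrm{succ}$ are the multilinear extensions of equality and of the cyclic successor relation. The first is a product, and the second is a sum of $d+1$ products, one per carry length.

The verifier starts with the claim that $E_{2^d}(0)$ is the accepting symbol. It reduces a claim about $E_{i+1}$ to one about $E_i$ in $3d+1$ exchanges.

In each of the first $3d$, the prover sends the current sum with one more variable left free. The verifier checks that the values at $0$ and $1$ add up to the claimed value, and substitutes the challenge.

The claim then concerns the summand at three points $b_1,b_2,b_3\in\mathbb F^d$. The prover sends the restriction of $E_i$ to a quadratic curve through them. The verifier checks the claim against it, and the last challenge selects a point of the curve for the next claim.

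At the end the verifier evaluates $E_0$ directly, since its defining sum has $O(|z|+1)$ nonzero terms.

A truthful prover is never rejected when $z\in\mathcal L$. A false claim passes a check only if the polynomial sent is wrong. All messages have degree at most some $D=O(d)$, so the next claim is then false for all but $D$ challenges. Take $T=(3d+1)2^d$ and $r\ge\log_2(TD)$. ∎

### B. Proof of Theorem 2

Let $p\ge2^{-\ell}$ be the smallest nonzero parameter. Put $t:=\lceil3np^{-3n-1}\epsilon^{-3}\rceil$ and $v:=V_t(0)/t$. We first show that
$$v-3\epsilon\le\nu^{\rm h}\le v.\tag{8}$$
The upper bound is Lemma 1(a). For the lower bound, assume $v>3\epsilon$, and take an initial state and a policy that attain $V_t(0)$.

Put $Z_j:=C_j-(v-2\epsilon)j$. Call $j<t$ *good* if $Z_i\ge Z_j$ for all $j\le i\le t$. The quantity $\min_{j\le i\le t}Z_i$ increases with $j$ only at good times, and then by at most one. So there are at least $Z_t$ good times.

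Since $\mathbb EZ_t=2\epsilon t$, some $j\le(1-\epsilon)t$ is good with probability at least $\epsilon$. Conditioning on the history up to $j$, we obtain an activity state $s$ and a policy such that, from $s$,
$$C_i\ge(v-2\epsilon)i\quad\text{for all }i\le\lceil\epsilon t\rceil\tag{9}$$
with probability at least $\epsilon$. A busy start can be imitated by assigning a task at once.

Define a *trial* as follows. Finish the current task, rest for $n$ slots, and perform $s-1$ tasks. This takes at most $2n/p$ slots on average, and it ends in state $s$ with probability at least $p^{3n}$. Then follow the policy above for $\lceil\epsilon t\rceil$ slots, stopping as soon as (9) fails. Such a failure is observable.

From any initial state, the expected number of completions in a trial, minus $v-3\epsilon$ times its expected duration, is at least
$$p^{3n}\epsilon^3t-2n/p-1\ge0.$$
The remaining duration of a trial has uniformly bounded mean. Repeating trials therefore gives $\mathbb EC_{t'}\ge(v-3\epsilon)t'-O(1)$ as $t'\to\infty$, from every initial state. Lemma 1(b) now proves (8).

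It remains to compute $V_t(0)$. Apply backward dynamic programming to the posterior law of the activity state and the observed availability. Each value function is a maximum of linear functions with coefficients in $[0,t]$, so it is $t$-Lipschitz in the $1$-norm.

At each stage, round the posterior to a probability vector with entries in $\xi\mathbb Z$, where $1/\xi$ is an integer, and round the values to precision $\xi$. The accumulated error is $O(n\xi t^2)$. Taking $\xi$ of order $\epsilon/(nt)$ determines $v$ within $\epsilon$. There are $t$ stages and at most $2(1+1/\xi)^n$ grid points, both of size $2^{\mathrm{poly}(\ell,\log(1/\epsilon))}$. Rescaling $\epsilon$ completes the proof. ∎
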